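# Two-Dispatch Solutions for Submodular Dispatching: A Counterexample and Short Proofs of Corrected Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract**

In submodular dispatching, a model from e-commerce logistics, one vehicle delivers orders with release times in batches whose durations form a monotone submodular function. The main theorem of Erazo and Toriello (2022) states that rounding a linear relaxation gives a two-dispatch solution within 3/2 of the minimum makespan. That theorem is false, so it has no proof at full strength: on instances with three orders, the ratio of their algorithm approaches 2. Moreover, no algorithm that accesses the function through polynomially many evaluations and uses at most two dispatches has a constant ratio below 11/7. We give short proofs of two corrected statements. The original guarantee holds when the solution being rounded is integral, and a threshold rule rounds any fractional solution to two dispatches with ratio 5/3. We do not settle whether 3/2 is attainable in polynomial time with more dispatches.

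## 1 Introduction

Same-day delivery services and warehouses receive orders while they are already at work. Holding an order allows it to share a trip with later ones, but can leave the vehicle or picker idle. Erazo and Toriello (2022) capture this choice in the submodular dispatching problem (SMD).

Their main result, Theorem 11, starts from an optimal extreme point of a linear relaxation, with makespan $z^{LP}$ and idle time $\Delta$. Every order that is at least partly dispatched by the midpoint of the working time goes into a first batch, and the other orders go into a second. The theorem asserts that this $O(n^2)$ procedure has a tight approximation ratio of $3/2-\Delta/(2z^{LP})$.

Our aim was a simpler proof of that theorem. **We do not achieve this aim, because the theorem is false as stated.** Our results, all for monotone submodular dispatch times, are the following:

1. We give three-order instances with a unique optimal fractional batching on which the procedure's ratio tends to 2 (Theorem 3).

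2. We prove the original bound, including its idle-time term, under the added assumption that the solution being rounded is integral (Theorem 4).

3. For any optimal extreme point, we find two dispatches with makespan at most $\frac53z^{LP}-\frac23\Delta$, using $O(n^2)$ operations and $O(n)$ function evaluations (Theorem 5).

4. We show that two-dispatch solutions cannot guarantee a constant below $11/7$ relative to $z^{LP}$. The same holds relative to the true optimum for algorithms limited to polynomially many function evaluations (Theorem 6).

The proofs of Theorems 4 and 5 need neither the auxiliary instances nor the cooperative game theory of the original argument.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 contains the counterexample and the two guarantees, Section 5 gives lower bounds, and Section 6 concludes. One proof is deferred to the appendix.

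## 2 Literature Review

### 2.1 Dispatching and Scheduling

The model, its relaxation and the idea of cutting the fractional solution at its midpoint are due to Erazo and Toriello (2022). So is the tight example in Theorem 4. We refer to their results by the numbering of the preprint dated October 30, 2022.

The abstract of the journal version (Erazo and Toriello, 2025) also announces a two-dispatch 3/2-approximation based on the relaxation. We have seen only that abstract, but Theorem 6 does not depend on the details of a rounding rule. We make no claim about that version's conditional three-dispatch result, and we know of no earlier correction.

Classifying jobs by the fraction completed at a given time is the idea behind $\alpha$-points in machine scheduling; see Goemans et al. (2002). The geometric weights in Proposition 7 resemble those used for randomized ski rental (Karlin et al., 1994).

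### 2.2 Submodular Optimization

Proposition 2 is a classical consequence of the work of Edmonds (1970) and Lovász (1983). Rounding by level sets is standard in submodular partitioning. The closest uses we know are those of Chekuri and Ene (2011) for total cost and Wei et al. (2015) for load balancing. Our evaluation lower bound adapts the hidden-set functions and the indistinguishability argument of Svitkina and Fleischer (2011).

## 3 Model Formulation and Preliminaries

The orders $N=\{1,\dots,n\}$ have release times $0=r_1\le\dots\le r_n$. Write $r(S)=\max_{i\in S}r_i$, with $r(\emptyset)=0$. Dispatching a batch $S$ takes time $f(S)$, where $f$ is monotone and submodular and $f(\emptyset)=0$. In particular, $f$ is subadditive: $f(S\cup T)\le f(S)+f(T)$. We exclude the trivial case $f(N)=0$.

A solution partitions $N$ into batches and dispatches them one at a time, starting each batch $S$ no earlier than $r(S)$. Its makespan is the time at which the last dispatch ends, and $z^*$ is the minimum makespan. The best makespan when $D$ is dispatched first and $N\setminus D$ second is

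$$C(D)=\max\{r(D)+f(D),\ r_n\}+f(N\setminus D). \tag{1}$$

The choices $D=\emptyset$ and $D=N$ describe a single dispatch.

The linear relaxation has a variable $x_S\ge0$ for each non-empty batch and minimizes $z$ subject to

$$z\ge r_i+\sum_{S:\,\max S\ge i}x_Sf(S),\qquad i\in N, \tag{2a}$$

$$\sum_{S\ni i}x_S=1,\qquad i\in N. \tag{2b}$$

Its optimal value is $z^{LP}$.

Erazo and Toriello write this program with departure times satisfying $t_i\ge r_i$ and $t_{i+1}\ge t_i+\sum_{\max S=i}x_Sf(S)$, where $t_{n+1}=z$. Summing these constraints gives (2a). Conversely, under (2a) the values $t_i=z-\sum_{\max S\ge i}x_Sf(S)$ satisfy them, so the two forms have the same feasible pairs $(x,z)$. Each form has $2n$ constraints besides variable bounds, so an extreme point has at most $2n$ positive variables $x_S$.

Given a feasible $(x,z)$, list the batches of positive weight as $S_1,\dots,S_k$, in non-decreasing order of largest element. Break ties by putting larger batches first. Define

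$$L=\sum_Sx_Sf(S),\qquad \Delta=z-L,\qquad \xi_j=z-\sum_{l\ge j}x_{S_l}f(S_l).$$

Thus $\xi_j$ is the start time of $S_j$ when the fractional dispatches run back to back and end at $\xi_{k+1}=z$. Since $f(N)>0$, subadditivity gives $L>0$. Let $h$ be the index with $\xi_h<z-L/2\le\xi_{h+1}$, and set

$$D^{\mathrm{mid}}=S_1\cup\dots\cup S_h.$$

Algorithm 1 of Erazo and Toriello returns the batches $D^{\mathrm{mid}}$ and $N\setminus D^{\mathrm{mid}}$.

### 3.1 Preliminary Results

**Proposition 1.** *Let $x\ge0$ satisfy (2b). Then $(x,z)$ is feasible if and only if the batches of positive weight can be run one at a time and finished by time $z$, with each $S$ lasting $x_Sf(S)$ and starting no earlier than $r(S)$. In that case,*

$$r_n\le z\qquad\text{and}\qquad r(D^{\mathrm{mid}})\le z-L/2. \tag{3}$$

*Proof.* In such a schedule, all batches with $\max S\ge i$ run within $[r_i,z]$, which gives (2a). Conversely, (2a) with $i=\max S_j$ gives $r(S_j)\le\xi_j$, so the $\xi_j$ are valid start times. This also yields (3). $\square$

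In particular, $z^*$ is the optimal value of (2) over integral $x$, and $z^{LP}\le z^*$.

**Proposition 2** (Edmonds, Lovász)**.** *If $v=\sum_S w_S\mathbf 1_S\in[0,1]^N$ with $w\ge0$, then*

$$\int_0^1f(\{i:v_i>\theta\})\,d\theta\le\sum_Sw_Sf(S).$$

*Proof.* List the orders by non-increasing $v_i$, and let $u_i$ be the increase in $f$ when $i$ is added to its predecessors in the list. Submodularity gives $\sum_{i\in S}u_i\le f(S)$ for every $S$, with equality for initial segments of the list. Each set $\{i:v_i>\theta\}$ is an initial segment. The integral therefore equals $\sum_iu_iv_i=\sum_Sw_S\sum_{i\in S}u_i\le\sum_Sw_Sf(S)$. $\square$

## 4 Linear Relaxation-Based Analysis

### 4.1 A Counterexample

The batch $D^{\mathrm{mid}}$ includes an order even when only a tiny fraction of it is dispatched early. This can force the vehicle to make a long trip twice. Below, $[\,\cdot\,]$ equals 1 when its condition holds and 0 otherwise.

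**Theorem 3.** *For $M\ge3$, consider three orders with release times $(0,M,M+1)$ and*

$$f(S)=M\,[1\in S]+(M-1)\,[S\cap\{2,3\}\ne\emptyset]+[2\in S].$$

*The relaxation has a unique optimal $x$, with $\Delta=0$. Dispatching $D^{\mathrm{mid}}$ and its complement, in either order, gives makespan at least $4M-1$, whereas $z^*\le2M+1$. The ratio exceeds $3/2$ and tends to $2$ as $M\to\infty$.*

The function $f$ is a weighted coverage function, so it is monotone and submodular. It is the round-trip time on a line with the depot at $0$ and the orders at $-M/2$, $M/2$ and $(M-1)/2$.

*Proof.* For a feasible $(x,z)$, let $q=1-x_{\{1\}}$, and let $p$ be the total weight of the batches that contain 3 but not 2. Constraints (2a) for $i=2$ and $i=3$ imply

$$z\ge2M+Mq+(M-1)p,\qquad z\ge2M+1-p.$$

Combining these with weights $1/M$ and $1-1/M$ gives $z\ge2M+1-1/M+q$. The value $2M+1-1/M$ is attained by the following schedule, which has no idle time.

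| Batch | Weight | Start | Duration |
|---|---|---|---|
| $\{1\}$ | $1$ | $0$ | $M$ |
| $\{2\}$ | $1/M$ | $M$ | $1$ |
| $\{2,3\}$ | $1-1/M$ | $M+1$ | $M-1$ |
| $\{3\}$ | $1/M$ | $2M$ | $1-1/M$ |

Every optimal solution must therefore have $q=0$ and make both inequalities tight, so $p=1/M$. Together with (2b), this determines $x$.

The midpoint $z^{LP}/2$ lies strictly between $M$ and $M+1$, so $D^{\mathrm{mid}}=\{1,2\}$. By (1), $C(\{1,2\})=4M-1$ and $C(\{3\})=4M$, while $z^{LP}\le z^*\le C(\{1\})=2M+1$. $\square$

For example, at $M=10$ the algorithm's makespan is 39, although 21 is achievable.

The original proof fails at inequality (5) of its Appendix D.1. That step relaxes the release times and asserts that an optimal fractional solution then begins by dispatching all of $D^{\mathrm{mid}}$ at one common weight. Here the proposed solution has value $2M+(M^2-1)/(2M)$. Dispatching $\{1\}$ and then $\{2,3\}$ gives the smaller value $2M+1$.

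### 4.2 Integral Solutions

When no order is split between batches, the claimed bound follows directly from subadditivity.

**Theorem 4.** *If $(x,z)$ is feasible for (2) and $x$ is integral, then*

$$C(D^{\mathrm{mid}})\le\Big(\frac32-\frac{\Delta}{2z}\Big)z.$$

*Hence every instance has a solution with at most two dispatches and makespan at most $\frac32z^*$. The constant $3/2$ is best possible.*

*Proof.* Write $D=D^{\mathrm{mid}}$. The $S_j$ partition $N$, so subadditivity gives $f(D)+f(N\setminus D)\le L$ and $f(N\setminus D)\le z-\xi_{h+1}\le L/2$. By (1) and (3),

$$C(D)\le\max\{(z-L/2)+L,\ z+L/2\}=\tfrac32z-\tfrac12\Delta.$$

The second statement follows by taking an optimal integral solution.

For tightness, let $f(S)=|S|$ and $r_i=i-1$, so that $z^*=n$. Every $D$ satisfies $C(D)\ge\max\{|D|-1+n,\ 2n-1-|D|\}\ge3n/2-1$. $\square$

This theorem does not give an efficient approximation algorithm, because it needs a good integral solution as input.

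### 4.3 Fractional Solutions

For a fractional solution, we record how much of each order is dispatched before the midpoint and try every threshold on that amount.

**Algorithm T** (threshold rounding)

*Input:* a feasible solution $(x,z)$ of (2).

1. Compute the vector of fractions dispatched by time $z-L/2$,
$$y=\sum_{j<h}x_{S_j}\mathbf 1_{S_j}+\frac{z-L/2-\xi_h}{f(S_h)}\,\mathbf 1_{S_h}.$$
2. For each $\theta\in\{0,y_1,\dots,y_n\}$, form $D_\theta=\{i:y_i>\theta\}$.

*Output:* the set $D_\theta$ with the smallest $C(D_\theta)$, followed by its complement.

**Theorem 5.** *For any feasible $(x,z)$, Algorithm T returns at most two dispatches with makespan at most*

$$\Big(\frac53-\frac{2\Delta}{3z}\Big)z.$$

*On an extreme point, it uses $O(n^2)$ operations and $O(n)$ evaluations of $f$.*

*Proof.* Rescale time so that $L=1$; the target is then $z+2/3$. For $\theta\in[0,1)$, let $A(\theta)=f(D_\theta)$ and $B(\theta)=f(N\setminus D_\theta)$, and put $a=f(N)$. The algorithm examines all of these sets $D_\theta$.

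The two halves of the fractional schedule each last $1/2$, and they cover the vectors $y$ and $\mathbf 1-y$. Apart from finitely many $\theta$, the set $N\setminus D_\theta$ equals $\{i:1-y_i>1-\theta\}$. Proposition 2, monotonicity and subadditivity therefore give

$$\int_0^1A\le\frac12,\qquad\int_0^1B\le\frac12,\qquad A\le a\le A+B.$$

Since $D_\theta\subseteq D^{\mathrm{mid}}$, (1) and (3) give $C(D_\theta)\le z+\max\{A+B-\frac12,\ B\}$. It suffices to find a $\theta$ with $B\le2/3$ and $A+B\le7/6$.

Suppose there is none. Let $p$ be the measure of $\{\theta:B(\theta)\le2/3\}$, which is positive because $\int B\le1/2$. On this set $A+B>7/6$, and hence $B>7/6-a$. Off this set, $A+B\ge a$ and $B>2/3$. Integrating $A+B$ and $B$ yields

$$1>\tfrac76p+(1-p)a,\qquad \tfrac12>p\big(\tfrac76-a\big)+\tfrac23(1-p).$$

Multiply the first inequality by $p$ and the second by $1-p$, and add. The terms in $a$ cancel, leaving

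$$\tfrac12(1+p)>\tfrac76p+\tfrac23(1-p)^2.$$

This rearranges to $(2p-1)^2<0$, a contradiction.

For the running time, an extreme point has at most $2n$ batches, and there are at most $n+1$ thresholds. Each batch or threshold needs $O(n)$ operations and at most two evaluations. $\square$

The relaxation is solvable in polynomial time, because separation for its dual reduces to submodular minimization (Erazo and Toriello, 2022, Proposition 1). Theorem 5 thus gives a polynomial-time $5/3$-approximation for SMD. On the instances of Theorem 3 we have $y_1>y_2>y_3$, so Algorithm T examines $D=\{1\}$ and attains makespan $2M+1$.

## 5 Lower Bounds

In this section, order names need not follow the order of release times.

### 5.1 Two Dispatches

One might hope to recover $3/2$ by choosing the two batches more carefully. The next theorem rules this out for efficient methods that handle arbitrary monotone submodular functions.

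**Theorem 6.** *Fix $\varepsilon>0$.*

*(i) There is an SMD instance in which every solution with at most two dispatches has makespan greater than $(11/7-\varepsilon)z^{LP}$.*

*(ii) No algorithm that accesses $f$ through polynomially many evaluations and returns at most two dispatches has approximation ratio $11/7-\varepsilon$ on all SMD instances. This also holds for the expected makespan of a randomized algorithm.*

*Proof of (i).* For a positive integer $m$, take orders $K=\{1,\dots,6m\}$ and two further orders $\alpha$ and $\omega$. Set $r_\alpha=0$ and $r_\omega=7m$. For $i\in K$, set $r_i=0$ if $i\le2m$, and $r_i=\max\{3m,i-m\}$ otherwise. Define the monotone submodular function

$$f(S)=2m\,[\alpha\in S]+[\omega\in S]+\min\{|S\cap K|,4m\}.$$

We first show that

$$C(D)\ge11m\quad\text{for every }D\subseteq N. \tag{4}$$

Let $d=|D\cap K|$ and apply (1).

- If $d\le2m$, then $C(D)\ge r_\omega+f(N\setminus D)\ge7m+4m$.
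- If $2m<d\le4m$, then $r(D)\ge3m$ and $f(D)+f(N\setminus D)\ge8m$.
- If $d>4m$, then $r(D)\ge d-m$ and $f(D)+f(N\setminus D)\ge12m-d$.

Next, observe that

$$r_{2j-1}\le r_{2j}\le2m+j,\qquad j=1,\dots,3m. \tag{5}$$

Give weight 1 to $\{\alpha\}$ and $\{\omega\}$, and weight $1/2$ to $K$ and to each singleton in $K$. Run $\{\alpha\}$ during $[0,2m]$. By (5), we can run $\{2j-1\}$ and $\{2j\}$ during $[2m+j,2m+j+1]$. Run $K$ during $[5m+1,7m+1]$, and finish with $\{\omega\}$. Proposition 1 gives $z^{LP}\le7m+2$, and (i) follows for large $m$. $\square$

Part (ii) hides an almost equally good integral solution inside this instance. Its proof is in Appendix A.

### 5.2 Any Number of Dispatches

Theorem 6 leaves open a $3/2$ rounding that uses more dispatches. Such a rounding would be close to best possible, as the following improvement of the $4/3$ gap of Erazo and Toriello (2022, Proposition 12) shows.

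**Proposition 7.** *The supremum of $z^*/z^{LP}$ over SMD instances is at least $2e/(e+1)>1.46$ and at most $5/3$.*

*Proof.* The upper bound follows from Theorem 5. For the lower bound, let $m\ge2$, and take an order $\alpha$ released at time 0 and orders $i=1,\dots,m$ with $r_i=i$. Let

$$f(S)=\min\{m\,[\alpha\in S]+|S\setminus\{\alpha\}|,\ m\}.$$

If the batch containing $\alpha$ leaves at time $t$, it returns at $t+m$. At least $m-t$ orders are released after $t$, and each needs one further unit of time. Hence $z^*\ge2m$.

Put $\rho=1-1/m$ and $P_i=\{\alpha,1,\dots,i\}$. Give weight $\rho^i/m$ to $P_i$ for $0\le i<m$, weight $\rho^m$ to $P_m$, and weight $1-\rho^i$ to $\{i\}$ for $1\le i\le m$. The weights of $P_i,\dots,P_m$ sum to $\rho^i$, so (2b) holds.

The batch $P_0$ fills $[0,1]$, and for $1\le i<m$ the batches $P_i$ and $\{i\}$ together fill $[i,i+1]$. The last two batches take at most $m\rho^m+1\le m/e+1$. By Proposition 1, $z^{LP}\le m(1+1/e)+1$. Now let $m\to\infty$. $\square$

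## 6 Conclusions

The original theorem promises two dispatches, a ratio of $3/2$ and polynomial running time. For general monotone submodular functions accessed by evaluation, these three properties are incompatible. A two-dispatch solution within $3/2$ of optimal always exists, but the best ratio attainable in polynomial time with two dispatches lies between $11/7$ and $5/3$.

We leave open the exact value of that ratio, and whether more dispatches allow a polynomial-time $3/2$-approximation. Theorem 6(ii) also does not exclude a two-dispatch $3/2$-approximation for particular, explicitly given classes of functions, such as warehouse routing times.

## A Proof of Theorem 6(ii)

We use Hoeffding's (1963) inequality: a sum of $\nu$ independent $[0,1]$-valued random variables exceeds its mean by at least $s>0$ with probability at most $\exp(-2s^2/\nu)$.

Keep the orders, release times and function $f$ from part (i), and let $s=\lceil m^{2/3}\rceil$. Form $R\subseteq K$ by choosing one order from each pair $\{2j-1,2j\}$, uniformly and independently. Define

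$$f_R(S)=2m\,[\alpha\in S]+[\omega\in S]+\min\Big\{|S\cap(K\setminus R)|+\min\{|S\cap R|,\,2m+s\},\ 4m\Big\}.$$

Monotone submodular functions are closed under addition and under taking the minimum with a non-negative constant. Hence $f_R$ is a valid dispatch time function.

*Every $f_R$ admits a short schedule.* Dispatch $\{\alpha\}$ at time 0. By (5), the order of the $j$-th pair that is not in $R$ can be dispatched alone at time $2m+j$. Dispatch $R$ at time $5m+1$, which takes at most $2m+s$, and dispatch $\{\omega\}$ at time $7m+s+1$. The makespan is $7m+s+2$.

*A fixed query rarely distinguishes $f_R$ from $f$.* Fix $S$, and fix a subset $T\subseteq S\cap K$ of size $\min\{|S\cap K|,4m\}$. If $|T\cap R|\le2m+s$, then $f_R(T)=|T|$. Since $f_R\le f$, we obtain

$$|T|=f_R(T)\le f_R(S\cap K)\le f(S\cap K)=|T|,$$

and hence $f_R(S)=f(S)$. The variable $|T\cap R|$ is a sum of $3m$ independent indicators, one per pair, with mean $|T|/2\le2m$. Therefore

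$$\Pr[f_R(S)\ne f(S)]\le\exp\big(-2s^2/(3m)\big)\le\exp\big(-\tfrac23m^{1/3}\big). \tag{6}$$

*Polynomially many queries do not suffice.* Run a deterministic algorithm on $f$, and let $D$ be the first batch it returns. List the sets it queries, together with $D$ and $N\setminus D$. This list does not depend on $R$, and its length is polynomial in $m$. By (6) and a union bound, $f_R$ agrees with $f$ on the whole list with probability $1-o(1)$.

In that event, the algorithm returns the same batches when run on $f_R$, and these batches have the same durations. By (4), its makespan is at least $11m$.

For a randomized algorithm, the same estimate holds for each outcome of its random choices. Averaging gives a fixed $R$ for which the expected makespan is at least $(1-o(1))\,11m$. The optimum for this instance is at most $7m+s+2=(1+o(1))\,7m$, so the ratio exceeds $11/7-\varepsilon$ for large $m$. $\square$
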